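# Beyond one half for maximum arrangement in spaces of negative type

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MAXIMUM ARRANGEMENT PROBLEM in a metric space is to place the $n$ vertices of a weighted graph on $n$ given points so as to maximize the weighted sum of edge lengths. On the line this is generalized maximum linear arrangement. Assuming the Small-Set Expansion Hypothesis, we determine which spaces of negative type admit an approximation ratio above $\frac12$. Every such space has a randomized $(\frac12-\varepsilon)$-approximation algorithm. A constant above $\frac12$ is achievable unless the space contains arbitrarily large, nearly exact copies of the cocktail-party metric, and in that case the hypothesis makes $\frac12+\varepsilon$ NP-hard. For $\ell_p$ in unbounded dimension and $1\le p\le1.1$, we give a randomized $(2^{-1/p}-\varepsilon)$-approximation, which is optimal under the same hypothesis. For $1.1<p\le2$, including Euclidean space, we obtain the ratio $0.532$ and conditional hardness above $2^{-1/p}$.

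*Keywords:* Approximation algorithms; Quadratic assignment; Negative type; Semidefinite programming

## 1. Introduction

Let $(\mathcal X,d)$ be a metric space. An instance of MAXIMUM ARRANGEMENT IN $\mathcal X$ consists of non-negative symmetric weights $w_{u,v}$ on $V=\{1,\dots,n\}$ and a list $L$ of $n$ *locations* in $\mathcal X$, with repetitions allowed. The goal is to compute a bijection $f:V\to L$ that maximizes
$$\mathrm{val}(f)=\sum_{u<v}w_{u,v}\,d(f(u),f(v)).$$
For example, the vertices may be messages, the locations codewords, and $w_{u,v}$ the cost of confusing $u$ with $v$.

When $\mathcal X$ is the line, this is the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM of Hassin and Rubinstein [6], who gave a $\frac13$-approximation. When the locations are copies of the vertices of a regular simplex, it is MAX $k$-CUT WITH GIVEN SIZES OF PARTS, for which $\frac12$-approximations appear in [1,6]. Raghavendra and Tan [15] obtained $0.85$ for two parts of linear size.

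For arbitrary metrics, the problem is MAXIMUM QUADRATIC ASSIGNMENT with the triangle inequality. Arkin, Hassin and Sviridenko [2] gave a $\frac14$-approximation, and Nagarajan and Sviridenko [11] improved it to $(e-1)/2e\approx0.316$. The version without the triangle inequality is much harder [9].

We ask which geometries allow a ratio above $\frac12$. A function $d(x,y)$ has *negative type* if every finite set admits a map $\varphi$ into Euclidean space with $d(x,y)=|\varphi(x)-\varphi(y)|^2$. The line, trees, and $\ell_p$ for $1\le p\le2$ are metric spaces of negative type. For such spaces an approximation scheme is known when the graph is a unit-weight clique together with isolated vertices [4].

A *$(q,\kappa)$-party* consists of $q$ couples of points $(y_i,z_i)$ and a scale $s>0$, such that $d(y_i,z_i)\ge\kappa s$ and points of different couples are at distance at most $s$. We say that $\mathcal X$ *contains large cocktail parties* if it has a $(q,\kappa)$-party for every $q$ and every $\kappa<2$. As $\kappa\to2$, these configurations approach the metric of the graph $K_{2,2,\dots,2}$.

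Our main result, Theorem 11, is that this is the only obstruction among spaces of negative type. All such spaces admit the ratio $\frac12-\varepsilon$. Those without large cocktail parties admit a constant above $\frac12$. For the others, $\frac12+\varepsilon$ is *SSE-hard*, that is, NP-hard under the Small-Set Expansion Hypothesis [13].

The same algorithm attains the ratio $2^{-1/p}-\varepsilon$ in $\ell_p$ for $1\le p\le1.1$, while $2^{-1/p}+\varepsilon$ is SSE-hard (Theorem 14). The dimension is part of the input. For $1.1<p\le2$ the hardness bound still holds, but we prove only the ratio $0.532$. This includes Euclidean space, and hence both the line and MAX $k$-CUT WITH GIVEN SIZES OF PARTS.

Several tools are borrowed. We condition a semidefinite relaxation as in [3,15] and use random hyperplanes as in [5]. Our rule of accepting or redrawing a sample is related to the rounding in [8]. We also use a spectral form of the regularity lemma (compare [17]), the shifting technique [7], and a restriction to vertices of large degree (compare [6,10]).

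In Section 2 we analyze a rounding rule on a single edge. Section 3 turns this rule into an algorithm with an additive error. Section 4 makes the error relative and proves the main result, and Section 5 treats $\ell_p$.

We write $\deg(u)=\sum_{v\ne u}w_{u,v}$, assume $\deg(1)\ge\dots\ge\deg(n)$, and denote the optimal value by $opt$. The input includes the distances between locations, from which $\varphi$ can be computed. As usual, we ignore negligible errors due to finite precision. All guarantees are in expectation. Running times are polynomial for fixed $\varepsilon$, with an exponent that grows very rapidly as $\varepsilon\to0$.

## 2. A single edge

From now on $\mathcal X$ has negative type and at least two points. A *pair* is a finitely supported random element $(X,Y)$ of $\mathcal X^2$. It represents the fractional placement of an edge. We write $E$ for expectation under its joint distribution, and $E'$ for expectation under the product of its marginals.

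> ***Two_Draws***
> **input** A distribution $\mu$, and a standard Gaussian variable $G_x$ for each $x$ in its support.
> **returns** A point $X^*$.
> **begin**
> Draw $X_1,X_2$ from $\mu$, independently of each other and of $G$.
> **if** $G_{X_1}>0$ **then return** $X_1$ **else return** $X_2$.
> **end** *Two_Draws*

Fig. 1. Procedure *Two_Draws*.

**Observation 1.** *The output of Two_Draws (Fig. 1) has distribution $\mu$. Let $X^*,Y^*$ be the outputs for $(\mu,G)$ and $(\nu,G')$, using independent draws, where $(G,G')$ is jointly Gaussian and $G_x,G'_y$ have correlation $r(x,y)$. If the vector-valued functions $F,F'$ have mean zero under $\mu,\nu$ respectively, then*
$$E\langle F(X^*),F'(Y^*)\rangle=\frac1{2\pi}\sum_{x,y}\mu(x)\nu(y)\langle F(x),F'(y)\rangle\arcsin r(x,y).$$

**Proof.** Every first draw is kept with probability $\frac12$, which gives the first claim. Given the Gaussians, the outputs are independent, and $F(X^*)$ has mean $\sum_x\mu(x)F(x)\mathbf 1[G_x>0]$. Finally, $\Pr[G_x>0,G'_y>0]=\frac14+\frac1{2\pi}\arcsin r(x,y)$, and the constant $\frac14$ contributes nothing. □

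For a pair $(X,Y)$, let $m_X=E\varphi(X)$ and $m_Y=E\varphi(Y)$, and put
$$a=\varphi(X)-m_X,\qquad b=\varphi(Y)-m_Y,\qquad \Delta=m_X-m_Y,\qquad \delta=|\Delta|^2 .$$
Let $s_X^2=E|a|^2$, $s_Y^2=E|b|^2$ and $\rho=E\langle a,b\rangle/(s_Xs_Y)$. Throughout, $0/0$ is read as $0$. The value of the pair and the value of independent rounding are
$$T=E\,d(X,Y)=I-2\rho s_Xs_Y,\qquad I=E'd(X,Y)=s_X^2+s_Y^2+\delta .$$
Define
$$\Gamma(\rho,a,b)=\langle a,b\rangle\arcsin\frac{\rho\langle a,b\rangle}{|a||b|},\qquad R=I-\frac1\pi E'\,\Gamma(\rho,a,b).$$
By Observation 1, $R$ is the expected distance produced by *Two_Draws* with correlations $\rho\langle a,b\rangle/(|a||b|)$. Set
$$\alpha(\mathcal X)=\inf R/T,$$
where the infimum is over pairs with $T>0$. Deterministic pairs show that $\alpha(\mathcal X)\le1$. We will measure the gain over independent rounding by
$$\chi=E'\frac{\langle a,b\rangle^2}{|a|^2+|b|^2}.$$

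**Lemma 2.** *Every pair satisfies the following.*

1. $E|a+b|^2=2I-\delta-T$. *In particular,* $T\le2I-\delta$.
2. *If $\rho\ge0$, then $R\ge T$. If $\rho<0$, then $|\rho|\ge(T-I)/I$ and $R\ge I+\frac2\pi|\rho|\chi$.*
3. *Let $o=(m_X+m_Y)/2$. Every $z$ in the support of $X$ or $Y$ satisfies $|\varphi(z)-o|^2\ge(T-I)/2+\delta/4$.*

*Consequently $\alpha(\mathcal X)\ge\frac12$.*

**Proof.** Part 1 follows by expanding the square.

If $\rho\ge0$, then $\Gamma\le\frac\pi2\rho|a||b|$, so $R\ge I-\frac12\rho s_Xs_Y\ge T$. If $\rho<0$, then $T-I=2|\rho|s_Xs_Y\le|\rho|I$. Moreover,
$$-\Gamma\ge|\rho|\frac{\langle a,b\rangle^2}{|a||b|}\ge2|\rho|\frac{\langle a,b\rangle^2}{|a|^2+|b|^2}.$$
This proves part 2.

For part 3, the triangle inequality gives
$$T\le E\,d(z,X)+E\,d(z,Y)=2|\varphi(z)-o|^2+I-\delta/2.\qquad\square$$

**Lemma 3.** *If $\alpha(\mathcal X)=\frac12$, then $\mathcal X$ contains large cocktail parties.*

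**Proof.** Take a sequence of pairs with $R/T\to\frac12$, and rescale distances so that each has $I=1$. By parts 1 and 2 of Lemma 2,
$$T\to2,\qquad\delta\to0,\qquad\chi\to0,\qquad E|a+b|^2\to0.$$
By part 3, each of $|\varphi(X)-o|^2$ and $|\varphi(Y)-o|^2$ is always at least $(T-1)/2$. Their expectations sum to $1-\delta/2$. Hence both tend to $\frac12$ in probability, and so do $|a|^2$ and $|b|^2$.

Fix $q$ and take independent copies $(X_i,Y_i)$, $i=1,\dots,q$, with corresponding vectors $a_i,b_i$. Since $\chi\to0$, we have $\langle a_i,b_j\rangle\to0$ in probability for $i\ne j$. Since $a_i+b_i\to0$, the same holds for $\langle a_i,a_j\rangle$ and $\langle b_i,b_j\rangle$. Thus, in probability, $d(X_i,Y_i)\to2$ and all distances between different couples tend to $1$. □

## 3. Maximum arrangement with an additive error

A fractional solution may concentrate each vertex on a few locations, so applying *Two_Draws* to all vertices may cause many collisions. We therefore use the procedure only to select a *cell* of similar locations, and then choose an unused location in that cell.

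Normalize the total edge weight and the diameter of $L$ to $1$, and translate $\varphi$ so that $|\varphi(x)|\le1$ on $L$. Repeated locations are treated as distinct labels. Let $q_u=\deg(u)/2$. A *random edge* is an ordered pair $(u,v)$, $u\neq v$, chosen with probability $w_{u,v}/2$. Each of its ends has distribution $q$.

We use the Lasserre relaxation with $r$ rounds (see [3,15]), which is solvable in time $n^{O(r)}$. It gives consistent joint distributions for every $r$ of the variables $X_u\in L$, with objective value at least $opt$. After conditioning on at most $r-2$ variables, we still have $\sum_u\Pr[X_u=x]=1$ for every $x$, and the covariance matrix of the indicators $\mathbf 1[X_u=x]$ is positive semidefinite.

Fix a small $\eta>0$ and let $\theta_0=1$. For $0\le j<J=\lceil1/\eta\rceil$, define constants as follows.

- Partition the unit ball of dimension $\lfloor1/\theta_j\rfloor+1$ into $K_j$ sets of diameter at most $\eta$.
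- Consider triples consisting of two distributions on $K_j$ elements and a number in $[-1,1]$. Partition them into $B_j$ classes, so that within a class corresponding distributions differ by at most $\eta$ in total variation, and the numbers differ by at most $\eta$.
- Put $\theta_{j+1}=\min\{\theta_j/2,\ \eta/B_j,\ \eta^{10}/K_j^8\}$.

Finally, let $t=\lceil1/\theta_J\rceil$. All these constants depend only on $\eta$. We may assume $n>2t+2$, since smaller instances can be solved by enumeration.

> ***Arrange***
> **input** A normalized instance and $\eta>0$.
> **returns** A bijection $f:V\to L$.
> **begin**
>
> 1. Solve the relaxation with $2t+2$ rounds. Choose $i$ uniformly from $\{0,\dots,t-1\}$ and draw $i$ vertices independently from $q$. Sample the locations of these vertices and of vertices $1,\dots,t$, and condition on the outcome. In the conditioned solution, let $\mu_u$ be the distribution of $X_u$, and put $m_u=E\varphi(X_u)$ and $C_{u,v}=E\langle\varphi(X_u)-m_u,\varphi(X_v)-m_v\rangle$.
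> 2. Let $\omega=\sum_uq_u\mu_u$. Choose $j<J$ so that the eigenvalues of $E_\omega\varphi\varphi^{\mathsf T}$ in $(\theta_{j+1},\theta_j]$ sum to at most $\eta$. Let $P$ and $H$ be the spectral projections for the eigenvalues above $\theta_j$ and at most $\theta_{j+1}$, respectively. Put $h(x)=|H\varphi(x)|$. Partition $L$ into at most $K=K_j$ cells, on each of which $(P\varphi,h)$ varies by at most $\eta$.
> 3. Put $\tilde C_{u,v}=C_{u,v}+\langle Hm_u,Hm_v\rangle$. Set $\rho_{u,u}=1$, and for $u\ne v$ set $\rho_{u,v}=\tilde C_{u,v}/\sqrt{(\tilde C_{u,u}+\eta)(\tilde C_{v,v}+\eta)}$. Using new orthonormal directions $e_{u,x}$, put $a_u(x)=P(\varphi(x)-m_u)+h(x)e_{u,x}$.
> 4. Sample jointly Gaussian standard variables $G_{u,x}$, where distinct variables $G_{u,x},G_{v,y}$ have correlation $\rho_{u,v}\langle a_u(x),a_v(y)\rangle/(|a_u(x)||a_v(y)|)$. For each $u$, let $X_u^*$ be the output of *Two_Draws* on $(\mu_u,G_{u,\cdot})$.
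> 5. Put $\zeta=\eta/K$. For each cell $A$, let $k_A$ be the least $k$ such that deleting its $k$ locations of largest $\omega$-mass leaves mass less than $\zeta$. For $u=1,\dots,n$, let $A$ be the cell of $X_u^*$. If fewer than $k_A$ locations of $A$ are used, *admit* $u$ and draw $f(u)$ from the unused ones with probability proportional to $\omega$. Otherwise *reject* $u$.
> 6. Assign the rejected vertices to the remaining locations arbitrarily, and **return** $f$.
>
> **end** *Arrange*

Fig. 2. Algorithm *Arrange*.

The index in Step 2 of *Arrange* (Fig. 2) exists because the trace is at most $1$. The matrices $\tilde C$ and $(\rho_{u,v})$ are positive semidefinite, so the Gaussians in Step 4 exist. Also $|\tilde C_{u,v}|\le1$. Write $\theta=\theta_{j+1}$. We will repeatedly use
$$E_\omega|\varphi-P\varphi-H\varphi|^2\le\eta,\qquad E_\omega\langle H\varphi,g\rangle^2\le\theta\quad\text{for }|g|\le1.\tag{1}$$

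Let $S$ be the objective value after Step 1, and let $\gamma=\sum_{u,v}q_uq_v|C_{u,v}|$.

**Lemma 4.** *$ES\ge opt$ and $E\gamma\le t^{-1/2}$.*

**Proof.** Conditioning preserves the objective in expectation. By the Cauchy–Schwarz inequality,
$$C_{u,v}^2\le E\,\bigl|E[\varphi(X_u)\mid X_v]-m_u\bigr|^2.$$
The right side is the expected decrease of $C_{u,u}$ upon conditioning on $X_v$. The potential $\sum_uq_uC_{u,u}$ lies in $[0,1]$. Averaging over the $t$ values of $i$ therefore gives $E\sum_{u,v}q_uq_vC_{u,v}^2\le1/t$. □

Define
$$\tilde d(x,y)=|P\varphi(x)-P\varphi(y)|^2+h(x)^2+h(y)^2.$$

**Lemma 5.** *For every outcome of Step 1 and a random edge $(u,v)$,*
$$E\,\tilde d(X_u^*,X_v^*)\ge\alpha(\mathcal X)S-o(1),$$
*where $o(1)$ tends to zero with $\eta$, uniformly over instances and outcomes.*

**Proof.** Apply Observation 1 to $P(\varphi-m_u)$ and $P(\varphi-m_v)$. For a fixed edge, and independent $x\sim\mu_u$ and $y\sim\mu_v$, it gives
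$$E\,\tilde d(X_u^*,X_v^*)=E\Bigl[\tilde d(x,y)-\tfrac1\pi\Gamma\bigl(\rho_{u,v},a_u(x),a_v(y)\bigr)\Bigr].\tag{2}$$

Group the ordered edges into at most $B_j$ *bundles*, according to the class of the triple formed by the cell distributions of $\mu_u,\mu_v$ and the number $\tilde C_{u,v}$. For each bundle, mix the distributions of $(X_u,X_v)$ in proportion to the edge weights. This gives a pair $(X,Y)$, to which we apply the notation of Section 2. The weighted average of $T$ over the bundles is $S$, so the average of $R$ is at least $\alpha(\mathcal X)S$. It remains to compare this average with the average of (2).

Choose a random edge $(u,v)$, and let $(X,Y)$ be the pair of its bundle. Couple $x\sim\mu_u$ with a copy $\bar x$ of $X$ so that they lie in the same cell with probability at least $1-\eta$. Independently, couple $y\sim\mu_v$ with a copy $\bar y$ of $Y$ in the same way. Each of these four locations has overall distribution $\omega$. Write $\approx$ for equality up to an error whose expected norm is $o(1)$. All quantities below are bounded by absolute constants.

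By the definition of cells and bundles,
$$P\varphi(x)\approx P\varphi(\bar x),\qquad h(x)\approx h(\bar x),\qquad Pm_u\approx Pm_X,$$
and likewise at the other end. By (1), the components outside the ranges of $P$ and $H$ are $\approx0$, both for these locations and for their means.

In a bundle of probability $\beta$, both marginals are at most $\omega/\beta$. By (1), each of $|Hm_X|^2$, $|Hm_Y|^2$ and $E'\langle H\varphi(X),H\varphi(Y)\rangle^2$ is then at most $\theta/\beta$. Averaging over bundles gives at most $B_j\theta\le\eta$. Hence
$$Hm_X\approx0,\qquad Hm_Y\approx0,\qquad\langle H\varphi(\bar x),H\varphi(\bar y)\rangle\approx0.$$
With $a=\varphi(\bar x)-m_X$ and $b=\varphi(\bar y)-m_Y$, it follows that
$$d(\bar x,\bar y)\approx\tilde d(x,y),\quad |a|\approx|a_u(x)|,\quad|b|\approx|a_v(y)|,\quad\langle a,b\rangle\approx\langle a_u(x),a_v(y)\rangle.$$
The function $\Gamma$ is continuous in $(\rho,|a|,|b|,\langle a,b\rangle)$ on a compact domain. We may therefore replace the integrand in (2) by $d(\bar x,\bar y)-\frac1\pi\Gamma(\rho_{u,v},a,b)$, at a cost of $o(1)$.

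Finally we replace $\rho_{u,v}$ by the correlation $\rho$ of the bundle. We have
$$\tilde C_{u,v}=E\langle\varphi(X_u),\varphi(X_v)\rangle-\langle m_u-Hm_u,\,m_v-Hm_v\rangle,$$
where $m_u-Hm_u\approx m_X$ and $m_v-Hm_v\approx m_Y$. Averaging over the bundle changes the left side by at most $\eta$, and so $\tilde C_{u,v}\approx\rho s_Xs_Y$. Also $E|\varphi(X_u)|^2\approx E|\varphi(X)|^2$, which gives $\tilde C_{u,u}\approx s_X^2$. Similarly $\tilde C_{v,v}\approx s_Y^2$. Therefore $s_Xs_Y(\rho-\rho_{u,v})\approx0$.

Since $\arcsin$ is Hölder continuous with exponent $\frac12$, and $s_Xs_Y\le1$,
$$E'|\Gamma(\rho,a,b)-\Gamma(\rho_{u,v},a,b)|=O\bigl(s_Xs_Y|\rho-\rho_{u,v}|^{1/2}\bigr)\approx0.\qquad\square$$

**Lemma 6.** *The expected $q$-mass of the rejected vertices is $O(\eta)$.*

**Proof.** Fix the outcome of Step 1 and a cell $A$, and let $k=k_A$. Let $A_1$ consist of the $k$ locations of $A$ with largest mass, and let $A_0=A\setminus A_1$. For $\ell=0,1$, let $Z_i^\ell$ count the vertices $u\le i$ with $X^*_u\in A_\ell$. With $q_{n+1}=0$, the mass rejected from $A$ is
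$$\sum_i(q_i-q_{i+1})(Z_i^0+Z_i^1-k)_+\le\sum_i(q_i-q_{i+1})\bigl(Z_i^0+(Z_i^1-k)_+\bigr).$$
The terms $Z_i^0$ contribute $\omega(A_0)<\zeta$ in expectation. The other terms vanish if $k=0$ or $i\le k$. The assignment constraints give $EZ_i^1\le k$, so the indices with $q_i<\zeta/k$ contribute at most $\zeta$ in total.

For each remaining index $i$, we have $q_u\ge\zeta/i$ for all $u\le i$. By Observation 1, the indicators of $X_u^*\in A_1$ and $X_v^*\in A_1$, for $u\ne v$, have covariance at most $|\rho_{u,v}|\le|\tilde C_{u,v}|/\eta$. By (1),
$$\sum_{u,v}q_uq_v|\tilde C_{u,v}|\le\gamma+\sqrt\theta.$$
The first $t$ vertices have fixed locations, so the individual variances sum to at most $i^2/t$. Thus
$$\operatorname{Var}Z_i^1\le i^2\tau^2,\qquad\text{where }\ \tau^2=\frac1t+\frac{\gamma+\sqrt\theta}{\eta\zeta^2}.$$
It follows that $E(Z_i^1-k)_+\le i\tau$. Since $\sum_i(q_i-q_{i+1})i=1$, these indices contribute at most $\tau$.

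Summing over cells gives at most $2\eta+K\tau$. Lemma 4 and the choice of constants give $E(K\tau)^2\le3\eta^2$. □

**Theorem 7.** *For every $\varepsilon>0$ there is a randomized polynomial-time algorithm whose expected value is at least*
$$\alpha(\mathcal X)\,opt-\varepsilon\operatorname{diam}(L)\sum_{u<v}w_{u,v}.$$

**Proof.** Run *Arrange*. If $u<v$ are both admitted, then
$$d(f(u),f(v))\ge\tilde d(X_u^*,X_v^*)-O(\eta)-2\bigl|\langle H\varphi(f(u)),H\varphi(f(v))\rangle\bigr|.$$
When $v$ is admitted, the unused locations of its cell have mass at least $\zeta$. Given all earlier choices, the distribution of $f(v)$ is therefore at most $\omega/\zeta$. By (1), the last term has expected size at most $2\sqrt{\theta/\zeta}=O(\eta)$.

By Lemma 6, edges with a rejected end have expected weight $O(\eta)$. Lemmas 4 and 5 now give $E\,\mathrm{val}(f)\ge\alpha(\mathcal X)opt-o(1)$. Choose $\eta$ sufficiently small. □

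## 4. Maximum arrangement in spaces of negative type

The error in Theorem 7 can exceed $opt$ when a few locations are far from the rest. We first treat the case in which there is only one scale of distances. Let $D(m)=\sum_{u\le m}\deg(u)$.

**Lemma 8.** *Suppose that $m$ locations are within distance $r$ of a point $c$, and all the others are copies of $c$. For every $\varepsilon>0$, expected value at least $\alpha(\mathcal X)opt-\varepsilon rD(m)$ can be obtained in polynomial time.*

**Proof.** Fix a large integer $s$. Let $V_0$ consist of the first $\min\{n,sm\}$ vertices, and delete the edges with no end in $V_0$. The remaining weight is at most $sD(m)$, and the diameter is at most $2r$. By Theorem 7, it suffices to show that the deletion lowers the optimum by $O(rD(m)/s)$. We may assume $V_0\ne V$.

In an optimal solution $f$, let $M$ be the set of vertices holding the $m$ distinguished locations, and write $r_u=d(c,f(u))$. Then
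$$\mathrm{val}(f)=\sum_{u\in M}\deg(u)r_u-\sum_{\{u,v\}\subseteq M}w_{u,v}\bigl[r_u+r_v-d(f(u),f(v))\bigr],$$
and every bracket lies in $[0,2r]$.

Exchange the locations of $M\setminus V_0$ with those of distinct, uniformly random vertices of $V_0\setminus M$. The first sum does not decrease, and the brackets inside $M\cap V_0$ do not change. A given vertex is selected with probability at most $1/(s-1)$, and two given vertices with probability at most $1/(s-1)^2$. The edges that enter the second sum therefore have expected weight at most
$$\frac{D(m)}{s-1}+\frac{sD(m)}{(s-1)^2}.$$
In the new solution every deleted edge has length zero. □

**Theorem 9.** *For every space $\mathcal X$ of negative type and every $\varepsilon>0$,* MAXIMUM ARRANGEMENT IN $\mathcal X$ *has a randomized polynomial-time $(\alpha(\mathcal X)-\varepsilon)$-approximation.*

**Proof.** Let $\bar d(x)$ be the average distance from $x$ to the locations. Choose $c\in L$ minimizing $\bar d$, and put $r(x)=d(c,x)$. Let $N(s)$ count the locations with $r(x)>s$, and define
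$$U=\max_f\sum_u\deg(u)\,r(f(u))=\int_0^\infty D(N(s))\,ds.$$

We first show that $U\le16\,opt$. The triangle inequality gives $r(x)\le\bar d(x)+\bar d(c)\le2\bar d(x)$. Start with $f$ attaining $U$, mark each vertex independently with probability $\frac12$, and permute the locations of the marked vertices uniformly. Given that $u$ is unmarked and $v$ is marked, $v$ receives each location other than $f(u)$ with probability at least $1/(2n)$. The expected value is thus at least $\frac18\sum_u\deg(u)\bar d(f(u))\ge U/16$.

Fix a large integer $k$. Band $\ell$ consists of the $n_\ell$ locations with $k^\ell\le r(x)<k^{\ell+1}$. Moving this band to $c$ changes the value of any arrangement by at most
$$k^\ell D(n_\ell)+\int_{k^\ell}^{k^{\ell+1}}D(N(s))\,ds.$$
The first term is at most $2\int_{k^{\ell-1}}^{k^\ell}D(N(s))\,ds$, so these bounds sum to at most $3U$. Choose a residue class of bands modulo $k$ whose bounds sum to at most $3U/k$, and move these bands to $c$. We work with this modified instance.

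The locations away from $c$ now form nonempty *shells* $L_1,L_2,\dots$, outermost first. Radii within a shell differ by a factor of at most $k^k$. Radii in different shells differ by a factor of more than $k$. Let $r_j^-$ and $r_j^+$ be the least and greatest radii in $L_j$.

Instance $j$ is obtained by moving all locations outside $L_j$ to $c$. Let $opt_j$ be its optimum, and let $f_j$ be the solution induced in it by an arrangement $f$. The triangle inequality, applied to edges between different shells, gives
$$\sum_j\mathrm{val}(f_j)-2U/k\le\mathrm{val}(f)\le\sum_j\mathrm{val}(f_j).\tag{3}$$
By Lemma 8, we can find a solution $g_j$ of instance $j$ with expected value at least $\alpha(\mathcal X)opt_j-r_j^-D(|L_j|)/k$. The intervals $[r_j^-/2,r_j^-)$ are disjoint, so these errors sum to at most $2U/k$.

Combine the solutions from the outside inward. Each location of $L_j$ goes to its vertex in $g_j$, if that vertex is still free. The other locations of $L_j$ then go to arbitrary free vertices. The copies of $c$ are assigned last. Call the result $f$.

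At most $N_j=|L_1|+\dots+|L_{j-1}|$ locations of $L_j$ are displaced, so
$$\mathrm{val}(f_j)\ge\mathrm{val}(g_j)-2r_j^+D(N_j).$$
The intervals $[r_j^+,kr_j^+)$ are disjoint, and $N(s)\ge N_j$ on the $j$th of them. These losses therefore sum to at most $2U/(k-1)$. By (3), the expected value in the original instance is at least $\alpha(\mathcal X)opt-O(U/k)$. Since $U\le16\,opt$, the theorem follows. □

For hardness we use a theorem of Raghavendra, Steurer and Tulsiani [14, Theorem 3.5]. In an edge-weighted graph, let $\operatorname{vol}(A)$ be the probability that the first end of a random edge lies in $A$, and let $e(A)$ be the probability that both ends do. Let $\Lambda_\beta(v)$ be the probability that two standard Gaussians of correlation $1-\beta/2$ both lie in their upper tail of measure $v$. For every sufficiently small $\beta>0$, every integer $q$ and every $\gamma>0$, it is SSE-hard to distinguish between the following cases.

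- *Yes:* The vertices can be partitioned into $q$ sets $A_i$ with $\operatorname{vol}(A_i)=1/q$ and $e(A_i)\ge(1-2\beta)/q$.
- *No:* Every set $A$ satisfies $e(A)\le\Lambda_\beta(\operatorname{vol}(A))+\gamma$.

For fixed $\beta$, the function $\Lambda_\beta$ is increasing and $\Lambda_\beta(v)/v\to0$ as $v\to0$.

**Lemma 10.** *If $\mathcal X$ has a $(q,\kappa)$-party for every $q$, then for every $\varepsilon>0$ a $(1/\kappa+\varepsilon)$-approximation is SSE-hard.*

**Proof.** Fix a small $\beta$. Choose $q>4/\beta$ with $q\Lambda_\beta(4/(q\beta))\le\beta$, and put $\gamma=\beta/q$. Take a $(q,\kappa)$-party and rescale so that $s=1$. All its distances are at most $2$.

Let $G$ be a graph as above, with $h$ vertices, none of them isolated. Replace each vertex $v$ by $\lceil qh\operatorname{vol}(v)\rceil$ left copies and equally many right copies. To sample an edge of the new graph, take a random edge $(u,v)$ of $G$ and join a random left copy of $u$ to a random right copy of $v$. These probabilities are the new weights. Add isolated vertices to reach $n=4qh$, and take $2h$ copies of each point of the party as locations.

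In the Yes case, $A_i$ has at most $2h$ copies on each side. Place the left copies at $y_i$ and the right copies at $z_i$. The value is at least $(1-2\beta)\kappa$.

In the No case, fix an arrangement and a couple $(y_i,z_i)$. Let $F(v)$ and $F'(v)$ be the fractions of the left and right copies of $v$ placed on this couple. Each copy accounts for volume at most $1/(qh)$, so
$$\sum_v\operatorname{vol}(v)\bigl(F(v)+F'(v)\bigr)\le4/q.$$
The set $A=\{v:F(v)+F'(v)>\beta\}$ thus has volume at most $4/(q\beta)$. The weight of edges inside the couple is
$$E\,F(u)F'(v)\le e(A)+4\beta/q\le6\beta/q.$$
Summing over couples, the value is at most $1+6\beta$. Let $\beta$ be sufficiently small. □

**Theorem 11.** *Let $\mathcal X$ be a metric space of negative type.*

1. *For every $\varepsilon>0$,* MAXIMUM ARRANGEMENT IN $\mathcal X$ *has a randomized polynomial-time $(\frac12-\varepsilon)$-approximation.*
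2. *If $\mathcal X$ does not contain large cocktail parties, it has a randomized polynomial-time $(\frac12+c)$-approximation for some $c=c(\mathcal X)>0$.*
3. *If $\mathcal X$ contains large cocktail parties, a $(\frac12+\varepsilon)$-approximation is SSE-hard for every $\varepsilon>0$.*

**Proof.** Parts 1 and 2 follow from Theorem 9, together with Lemmas 2 and 3 respectively. Part 3 follows from Lemma 10 with $\kappa$ close to $2$. □

Part 2 applies to every doubling space of negative type, since a party with $\kappa$ near $2$ contains $q$ nearly equidistant points. It also applies to tree metrics, by the four-point condition. Part 3 applies to the unit sphere of Hilbert space with the angular metric, using the couples $\pm e_i$.

## 5. Maximum arrangement in $\ell_p$

We use two facts due to Schoenberg [16]. The function $\|x-y\|_p^p$ has negative type for $1\le p\le2$, and negative type is preserved by taking powers with exponent in $(0,1]$.

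The next lemma compares a pair with the product of its marginals. Related moment inequalities, without the weight $\lambda$, are studied in [12].

**Lemma 12.** *Let $1<p<2$, and suppose that $d^p$ has negative type. Let $(X,Y)$ be a pair, and let $\lambda(x,y)=\lambda_1(x)+\lambda_2(y)$ be positive on the product of the supports. Then*
$$2^{-1/p}\,T\le E'\Bigl[\tfrac1p\,d^p\lambda^{1-p}+\bigl(1-\tfrac1p\bigr)\lambda\Bigr].$$

**Proof.** Write $d(x,y)^p=|z(x,y)|^2$ with $z(x,y)=\xi(x)-\xi(y)$, and let $\bar\lambda=E\lambda=E'\lambda$. We first prove that
$$Q:=E\frac{d^p}{\lambda+\bar\lambda}\le E'\frac{d^p}{\lambda}.\tag{4}$$
Put $W=z/(\lambda+\bar\lambda)$, and define
$$A(x)=E[W\mid X=x],\qquad B(y)=E[W\mid Y=y],\qquad e=EW,\qquad W'=A+B-e.$$
Under the product distribution, $W'$ has conditional means $A$ and $B$. Since $z$ is a function of $x$ minus a function of $y$,
$$E'\langle z,W'\rangle=E\langle z,W\rangle=Q.$$
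Next,
$$|W'|^2=|A|^2+|B|^2-|e|^2+2\langle A-e,B-e\rangle,$$
and $E'[\lambda\langle A-e,B-e\rangle]=0$ because $\lambda$ is additive. The weights $\lambda_1+E\lambda_2$ and $E\lambda_1+\lambda_2$ are positive, so Jensen's inequality gives
$$E'\lambda|W'|^2\le E(\lambda_1+E\lambda_2)|A|^2+E(E\lambda_1+\lambda_2)|B|^2\le E(\lambda+\bar\lambda)|W|^2=Q.$$
The Cauchy–Schwarz inequality now yields $Q^2\le Q\,E'[d^p/\lambda]$, which proves (4).

Apply (4) to $\lambda+s$ and integrate against $s^{1-p}\,ds$ over $s>0$. The integral $\int_0^\infty s^{1-p}(v+s)^{-1}ds$ is a finite positive constant times $v^{1-p}$. With $r=(\lambda+\bar\lambda)/2$, we obtain
$$\tfrac12E\,d^pr^{1-p}\le E'd^p\lambda^{1-p}.$$
By Young's inequality, $2^{-1/p}d\le\frac1{2p}d^pr^{1-p}+(1-\frac1p)r$. Take expectations and use $Er=E'\lambda$. □

**Lemma 13.** *If $d$ is a metric, $1\le p\le1.1$, and $d^p$ has negative type, then $\alpha(\mathcal X)\ge2^{-1/p}$.*

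**Proof.** Lemma 2 covers $p=1$ and shows that $R\ge\min\{T,I\}$. We may therefore assume that $p>1$, $I=1$ and $T>2^{1/p}\ge2^{10/11}$. Then $\rho<-0.877$, and Lemma 2 gives
$$R\ge1+0.558\,\chi.\tag{5}$$

For $(x,y)$ in the product of the supports, write $d=d(x,y)$ and $N=|a|^2+|b|^2$. We use the additive function
$$\lambda=d+2\langle a,b\rangle=N+2\langle\Delta,a-b\rangle+\delta.$$
Let us check that it is positive. Direct expansion gives
$$\lambda+N=2|\varphi(x)-o|^2+2|\varphi(y)-o|^2,\qquad\lambda-N=2\langle\Delta,\varphi(x)-\varphi(y)\rangle-\delta.$$
The first identity shows that $d\le\lambda+N$. Together with parts 1 and 3 of Lemma 2, it also gives
$$\frac\delta{\lambda+N}\le\frac{\delta}{2(T-1)+\delta}\le\frac{2-T}T<0.0651.$$
Put $\ell=\lambda/(\lambda+N)$ and $v=d/(\lambda+N)\in[0,1]$. The second identity now gives
$$\ell\ge0.467-0.256\sqrt v\ge0.211.\tag{6}$$

Thus Lemma 12 applies. Put $\tau=d/\lambda=v/\ell$, so that $0\le\tau<5$. By Taylor's formula, the conclusion of that lemma is
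$$2^{-1/p}T\le1+(p-1)E'\Bigl[\frac{(d-\lambda)^2}{\lambda}\,g(\tau)\Bigr],\qquad g(\tau)=\int_0^1(1-s)(1-s+s\tau)^{p-2}ds.\tag{7}$$
We claim that
$$\frac N\lambda\,g(\tau)=\frac{1-\ell}\ell\,g(\tau)\le1.39.\tag{8}$$

Suppose first that $\tau\le1$. The integrand defining $g$ is at most $(1-s)/(1-s+s\tau)$, which is concave in $s$. Hence $g(\tau)\le1/(1+\tau)$, and it suffices to show that $1-\ell\le1.39(\ell+v)$. By (6),
$$2.39\,\ell+1.39\,v-1\ge1.39\,v-0.612\sqrt v+0.116>0,$$
because this quadratic in $\sqrt v$ has negative discriminant.

Suppose now that $1<\tau<5$. The function $g$ is convex, with $g(1)=\frac12$ and
$$g(5)\le\frac{5^{1.1}-5.4}{1.76}<0.272.$$
Therefore $g(\tau)\le0.557-0.057\tau$. From (6) and $\sqrt v\le(1+v)/2$ we get $v\ge(0.339-\ell)/0.128$, so $g(\tau)\le1.003-0.15/\ell$. Inequality (8) then follows from
$$2.393\,\ell^2-1.153\,\ell+0.15>0,$$
where again the discriminant is negative.

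Since $(d-\lambda)^2=4\langle a,b\rangle^2$ and $p-1\le0.1$, inequalities (7) and (8) give $2^{-1/p}T\le1+0.556\,\chi$. By (5), this is at most $R$. □

**Theorem 14.** *Consider* MAXIMUM ARRANGEMENT IN $\ell_p$*, with the dimension as part of the input, and let $\varepsilon>0$.*

1. *For $1\le p\le1.1$ there is a randomized polynomial-time $(2^{-1/p}-\varepsilon)$-approximation.*
2. *For $1.1<p\le2$ there is a randomized polynomial-time $0.532$-approximation.*
3. *For $1\le p\le2$, a $(2^{-1/p}+\varepsilon)$-approximation is SSE-hard.*

**Proof.** Part 1 follows from Lemma 13 and Theorem 9. For part 2, the function $\|x-y\|_p^{1.1}$ has negative type, so the same results apply, and $2^{-10/11}>0.5325$.

For part 3, let $h_1,\dots,h_q$ be distinct rows of a Hadamard matrix of order $m\ge q$, and take the couples $(h_i,-h_i)$. Partners are at distance $2m^{1/p}$, and points of different couples are at distance $2(m/2)^{1/p}$. This is a $(q,2^{1/p})$-party, so Lemma 10 applies. □

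We have not determined the optimal ratio for $1.1<p\le2$. We conjecture that it is $2^{-1/p}$ throughout, and in particular $1/\sqrt2$ in Euclidean space.
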